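# Stable and Unstable Fixed Points of Linear Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast learning dynamics for correlated equilibria play a fixed point of a slowly changing mixture of deviations, and their analysis needs that fixed point to change slowly too. Such stability is known, with polynomial constants, on simplices and on the strategy sets of extensive-form games. We ask which strategy sets have it, and in particular whether a short description by linear inequalities suffices. It does not. We construct polytopes with $m$ facets on which changing the mixing weight of two linear deviations by $m^{-\Omega(\log m)}$ carries the unique fixed point across almost the whole polytope. On the positive side, the condition number of fixed points on any polytope is less than the largest number of vertices of one of its planar shadows. This extends the sharp perturbation bound for Markov chains to all polytopes. On centrally symmetric polytopes, the number of facets is also an upper bound.

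## 1 Introduction

Most algorithms that learn correlated equilibria have two parts. A regret minimizer chooses a mixture of deviations, and the player plays a fixed point of that mixture [Gordon et al., 2008]. To converge faster than $T^{-1/2}$ in self-play, optimistic analyses need the strategies to move slowly [Syrgkanis et al., 2015]. The regret minimizer only controls how the mixture moves, so these analyses rest on a perturbation bound for fixed points.

On a simplex with $v$ vertices, a fixed point is a stationary distribution. Changing the transition probabilities by factors $1\pm\kappa$ changes it by factors $1\pm O(v\kappa)$, however slowly the chain mixes. For extensive-form games, Anagnostides, Farina, Kroer, Celli and Sandholm [2022a] isolated this property under the name *fixed point stability* and built a general acceleration template on it. They observed that the direct argument loses a factor exponential in the size of the game. They then removed that loss using the special structure of trigger deviations.

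Their work leaves open whether a superpolynomial loss is ever real, and there is good reason to think it is not. By Farkas' lemma, a linear deviation on a polytope with $m$ facets acts on the $m$ slacks as a nonnegative matrix. The slack vector of a fixed point is an eigenvector with eigenvalue $1$. The matrix need not be stochastic, but otherwise this looks like an $m$-state chain. This leads to the question we study.

> *Which strategy sets have stable fixed points? Is a short description of the set enough?*

### 1.1 Contributions

A *linear deviation* on a compact convex set $\mathcal X$ is an affine map $\mathcal X\to\mathcal X$. Our main result answers the second question in the negative.

**Theorem 1.1.** *There is a constant $c>0$ such that, for every sufficiently large $m$, there exist a polytope $\mathcal X$ with at most $m$ facets, linear deviations $\psi_+,\psi_-$ on $\mathcal X$, and an affine function $\ell:\mathcal X\to[0,1]$ with the following property. For every $s\in[-1,1]$, the mixture*
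$$\phi_s=\tfrac{1+s}{2}\psi_+ +\tfrac{1-s}{2}\psi_-$$
*has a unique fixed point $x_s$, and for some $0<s\le m^{-c\log m}$,*
$$\ell(x_0)-\ell(x_s)\ge 1-m^{-c}.$$

Uniqueness matters here, since it means that no rule for selecting among fixed points can help.

We measure stability by a condition number $\operatorname{cond}(\mathcal X)$. It is the worst ratio between the relative change in a fixed point and the relative change in the mixing weights (Definition 2.1). Let $\operatorname{sh}(\mathcal X)$ be the largest number of vertices of a *shadow* of $\mathcal X$, meaning an affine image in the plane.

**Theorem 1.2.** *Every polytope satisfies $\operatorname{cond}(\mathcal X)\le\operatorname{sh}(\mathcal X)-1$, with equality for simplices. Every centrally symmetric polytope with $m$ facets satisfies $\operatorname{cond}(\mathcal X)\le m$.*

The shadow bound makes no assumption on the deviations. It reduces stability to a parameter that is well studied in parametric optimization. Table 1 collects the consequences.

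| Strategy set | Condition number |
|---|---|
| Simplex with $v$ vertices | $v-1$ (classical) |
| Regular $v$-gon | $\Theta(v)$ |
| Disc | $\infty$ |
| Sequence-form polytope with $M$ terminal sequences | at most $M-1$ |
| Matroid base polytope on $n$ elements | less than $n^2$ |
| Path polytope of an acyclic graph on $n$ nodes | $n^{O(\log n)}$ |
| Centrally symmetric polytope with $m$ facets | at most $m$ |
| Worst polytope with $m$ facets | between $m^{\Omega(\log m)}$ and $2^m$ |

*Table 1: Stability of fixed points under all linear deviations.*

We do not close the gap in the last row. Also, Theorem 1.1 concerns exact fixed points and is not a lower bound on regret. Section 5 states what it rules out.

### 1.2 Further Related Work

The bound for simplices follows from the Markov chain tree theorem; see O'Cinneide [1993]. It is closely related to the theorem of Hellman and Cover [1970] that an automaton needs $\Omega(1/\epsilon)$ states to detect a bias $\epsilon$ in a coin. Its use in games goes back to Candogan et al. [2013] and Chen and Peng [2020]. It underlies logarithmic swap regret [Anagnostides et al., 2022b] and logarithmic trigger regret [Anagnostides et al., 2023]. Aaronson and Drucker [2011] showed that the Hellman–Cover bound fails for a qubit. Our examples on polygons and the disc use their idea of small rotations.

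Regret against all linear deviations in extensive-form games was studied by Farina and Pipis [2023] and Zhang et al. [2024]. The closest work to ours is that of Pollatos and Marchesi [2026]. They prove a polynomial stability bound on sequence-form polytopes, using a trace inequality and Bernstein's inequality, and deduce $O(\log T)$ regret. For general polytopes they note that exact fixed points can be unstable. They therefore perturb the deviation toward a constant map, and obtain $\widetilde O(T^{1/3})$ regret. To our knowledge, neither a superpolynomial lower bound in the number of facets nor an upper bound in terms of shadows was known.

Shadow complexity is studied by Hrubeš and Yehudayoff [2021], and the shadow counts that we use are standard. Our lower bound is written in the language of rational series [Berstel and Reutenauer, 2011], and uses the invariant cones of positive realization theory [Benvenuti and Farina, 2004]. Its recursion gains a polynomial factor per level from a constant number of recursive copies. The same arithmetic appears in Carstensen's [1983] lower bound for parametric shortest paths.

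## 2 Preliminaries

**Conventions.** The notation $O(\cdot)$ hides absolute constants only. We write $\operatorname{cone}\mathcal F$ for the set of nonnegative combinations of $\mathcal F$, with $\operatorname{cone}\emptyset=\{0\}$. Proofs not given in the main body are in Appendix A.

### 2.1 Linear Deviations and Their Fixed Points

Let $\psi_1,\dots,\psi_r$ be linear deviations on $\mathcal X$. For a strictly positive probability vector $\lambda$, put $\phi_\lambda=\sum_k\lambda[k]\psi_k$. We compare two such vectors by
$$\rho(\lambda,\lambda')=\log\frac{\beta}{\alpha},\qquad \alpha=\min_k\frac{\lambda'[k]}{\lambda[k]},\qquad \beta=\max_k\frac{\lambda'[k]}{\lambda[k]}.$$
If the vectors are $\kappa$-multiplicative-close in the sense of Anagnostides et al. [2022a], then $\rho\le2\kappa$.

We compare strategies by the Hilbert distance
$$d(x,x')=\sup_{\ell,\ell'}\ \log\frac{\ell(x)\,\ell'(x')}{\ell(x')\,\ell'(x)},$$
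where $\ell,\ell'$ range over affine functions that are positive on $\mathcal X$. By continuity, one may also use functions that are nonnegative on $\mathcal X$ and positive at $x,x'$. Taking $\ell'=1$ shows that every nonnegative affine function changes by a factor of at most $e^{d(x,x')}$. In particular,
$$\|x-x'\|:=\sup_{\ell:\mathcal X\to[0,1]\text{ affine}}|\ell(x)-\ell(x')|\le d(x,x').$$
Linear deviations are nonexpansive in this norm.

**Definition 2.1 (Condition number).** We let $\operatorname{cond}(\mathcal X)$ be the infimum of all $L$ with the following property. For all $\psi_1,\dots,\psi_r$, all $\lambda,\lambda'$, and every fixed point $x$ of $\phi_\lambda$, some fixed point $x'$ of $\phi_{\lambda'}$ satisfies $d(x,x')\le L\rho(\lambda,\lambda')$.

If one of the $\psi_k$ is constant, then $\phi_\lambda$ is a strict contraction and its fixed point is unique. This is the only case that we need to consider.

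**Lemma 2.2.** *If the property in Definition 2.1 holds whenever one of the $\psi_k$ is constant, then it holds in general.*

### 2.2 Markov Chains

We use two standard forms of the tree theorem [Freidlin and Wentzell, 2012, Chapter 6]. The weight of a directed forest is the product of the transition probabilities on its edges.

**Theorem 2.3 (Tree theorem).**

1. *In an irreducible chain, the stationary probability of state $i$ is proportional to the total weight of the spanning trees directed toward $i$.*
2. *Suppose that every state is transient or absorbing. The probability of absorption at $j$, starting from $i$, is $W_i/W$. Here $W$ is the total weight of the spanning forests rooted at the absorbing states, and $W_i$ is the weight of those in which $i$ leads to $j$.*

## 3 Stability from Planar Shadows

A polytope can be simulated by a Markov chain on its vertices, but there may be exponentially many of them. Our observation is that a comparison of two fixed points only involves two affine functions on $\mathcal X$, namely the solutions of two Poisson equations. It is therefore enough to simulate the shadow that these functions define.

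**Theorem 3.1.** *For every polytope, $\operatorname{cond}(\mathcal X)\le\operatorname{sh}(\mathcal X)-1$.*

**Corollary 3.2.** *The upper bounds in Table 1 for sequence-form polytopes, matroid base polytopes, path polytopes and arbitrary polytopes with $m$ facets hold.*

For trigger deviations alone, the bound of Anagnostides et al. [2022a] can be much smaller than $M$, since it only counts actions along one path. Corollary 3.2 covers all linear deviations. The next examples show that Theorem 3.1 is tight.

**Proposition 3.3.** *The simplex with $v$ vertices has condition number $v-1$. The regular $v$-gon has condition number at least $\frac14\cot(\pi/v)$. The disc has infinite condition number.*

The regular $2^k$-gon is a projection of a polytope with $O(k)$ facets [Ben-Tal and Nemirovski, 2001]. This does not prove Theorem 1.1, because the rotations need not lift to that polytope. In fact, large shadows alone do not cause instability, as the following bound shows.

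**Proposition 3.4.** *If $\mathcal X$ is centrally symmetric and has $m$ facets, then $\operatorname{cond}(\mathcal X)\le m$.*

Together, these statements prove Theorem 1.2.

## 4 Superpolynomial Instability with Few Facets

We view $\phi_s$ as tossing a coin of bias $s$ and applying $\psi_+$ or $\psi_-$. A chain with $N$ states can amplify the bias by a factor of order $N$. Composing two amplifiers multiplies their gains. It also multiplies their sizes, because each state of the outer chain needs its own copy of the inner one.

On a polytope, the slacks may satisfy linear equations, and this allows a saving. We show that an amplified coin can be produced by a small system of nonnegative coordinates whose boundedness is certified by a much larger system. The outer chain needs many copies of the small system, but only a constant number of copies of the large one.

### 4.1 Frames

A *series* is a real function on finite words over $\{+,-\}$. Series are multiplied by concatenation,
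$$(fg)(w)=\sum_{w=w_1w_2}f(w_1)g(w_2).$$
This product is not commutative. Its unit $1$ is the indicator of the empty word $\varnothing$, and we identify real numbers with multiples of $1$. For a letter $\sigma$, let $(\partial_\sigma f)(w)=f(\sigma w)$. Then
$$\partial_\sigma(fg)=(\partial_\sigma f)\,g+f(\varnothing)\,\partial_\sigma g.\tag{1}$$
The *value* of $f$ at bias $s$ is
$$f[s]=\sum_w f(w)\prod_{i=1}^{|w|}\frac{1+w_is}{2}.$$
On series that decay exponentially in $|w|$, the value is well defined, linear and multiplicative.

**Definition 4.1 (Frame).** A *frame* is a finite set $\mathcal F$ of series such that $f(\varnothing)\ge0$ and $\partial_\pm f\in\operatorname{cone}\mathcal F$ for every $f\in\mathcal F$. It is *contracting* if there are $\mu\in(0,1)$ and a combination $t$ of all its elements with strictly positive coefficients such that $\mu t-\partial_\pm t\in\operatorname{cone}\mathcal F$.

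The elements of a frame are nonnegative, by induction on $|w|$. In a contracting frame, each $f\in\operatorname{span}\mathcal F$ satisfies $Ct\pm f\in\operatorname{cone}\mathcal F$ for large $C$. Hence $f$ decays exponentially. The elements of a contracting frame will become the slacks of our polytope.

We track two measures of size:

- $\operatorname{pos}(f)$ is the least size of a contracting frame whose *cone* contains $f$.
- $\operatorname{spn}(f)$ is the least size of a contracting frame whose *span* contains $f$.

Both are unchanged by positive scaling. The first can be much larger than the second.

For $\eta\in(0,1)$, define $G_\eta(\varnothing)=0$ and $G_\eta(w)=\eta(1-\eta)^{|w|-1}$ otherwise. This series waits for a geometric time and ignores the tosses. It satisfies $G_\eta[s]=1$ and, for every series $h$,
$$\partial_\sigma(G_\eta h)=(1-\eta)G_\eta h+\eta h.\tag{2}$$
Since $G_\eta(\varnothing)=0$, every linear system $y=G_\eta(q+Ay)$ over series has a unique solution, again by induction on $|w|$.

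**Lemma 4.2.** *A union of two contracting frames is contracting, so $\operatorname{pos}$ and $\operatorname{spn}$ are subadditive. Moreover, $\{1,G_\eta\}$ is a contracting frame, and*
$$\operatorname{pos}(fg)\le2\operatorname{pos}(f)+\operatorname{pos}(g),\qquad \operatorname{spn}(fg)\le2\operatorname{spn}(f)+\operatorname{spn}(g).$$

### 4.2 Sharing a Certificate of Boundedness

The next lemma provides the saving. It describes an $n$-state chain driven by two series $c_\pm$, with a series $p$ of arbitrary sign subtracted on the diagonal.

**Lemma 4.3 (Sharing).** *Let $\operatorname{spn}(p)\le b$. For all sufficiently small $\eta$, depending only on $p$, the following holds. Suppose that*

- *$\mathcal C$ is a frame, not necessarily contracting, with $c_+,c_-\in\operatorname{cone}\mathcal C$;*
- *$\mathcal B$ is a contracting frame whose cone contains $\mathcal C$ and $r:=p-c_+-c_-$;*
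- *$P_+,P_-$ are row-stochastic $n\times n$ matrices, and $q\in\mathbb R^n_{\ge0}$.*

*Let $y$ be the vector of series that solves*
$$y=G_\eta\,(q-p\,y+c_+P_+y+c_-P_-y).\tag{3}$$
*Then the entries of $y$ lie in the cone of a frame $\mathcal F$ with $|\mathcal F|\le1+2n(1+b+|\mathcal C|)$. Moreover, $\mathcal F$ is contained in a contracting frame of size at most $|\mathcal F|+|\mathcal B|$.*

The point is that $|\mathcal B|$ is not multiplied by $n$.

The case $n=1$, $c_\pm=0$ and $q=1$ is already useful. For any $U$ with $\operatorname{pos}(U)<\infty$, it gives a series $R=G_\eta(1-UR)$ with value $1/(1+U[s])$. The series $R$ lies in a frame whose size depends only on $\operatorname{spn}(U)$. The larger number $\operatorname{pos}(U)$ is needed only to make that frame contracting.

### 4.3 Amplifying the Bias

**Definition 4.4 (Amplifier).** An *$(a,b,L)$-amplifier* is a pair of series $T_+,T_-$ such that $\operatorname{pos}(T_\pm)\le a$, $\operatorname{spn}(T_\pm)\le b$, $T_+[0]\le\frac12$, and
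$$T_+[s]-T_-[s]=Ls\qquad\text{for all }s\in[-1,1].$$

**Proposition 4.5.** *There is an absolute constant $C$ with the following property. If an $(a,b,L)$-amplifier exists, with $a\ge b\ge2$, then for every integer $N\ge2$ there is a*
$$\big(C(a+N^{12}b),\ Cb,\ NL/17\big)\text{-amplifier}.$$

The proof has three parts.

1. We use Lemma 4.3 to turn $T_\pm$ into a coin $c_\pm$ with a small frame. Its total weight agrees with a polynomial in $T_\pm$ up to a third-order remainder.
2. We feed this coin to a chain that counts outcomes, and read off a nonnegative quadratic function of the count. This produces the gain.
3. We bound the result from above by a polynomial of constant degree in $T_\pm$ and two waiting series. This step keeps $\operatorname{spn}$ small for the next level. It is affordable because the remainder in the first part has third order.

### 4.4 Completing the Proof

It remains to pass from series to polytopes.

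**Proposition 4.6.** *Let $\operatorname{pos}(T)\le a$, with $a\ge1$. There are a polytope $\mathcal X$ with $O(a)$ facets, linear deviations $\psi_\pm$, and an affine function $\ell:\mathcal X\to[0,1]$ such that each $\phi_s$ has a unique fixed point $x_s$, and*
$$\ell(x_s)=\frac1{1+T[s]}.$$

*Proof of Theorem 1.1.* Start with $T_\pm$ equal to the indicators of the two one-letter words. The frame $\{1,T_+,T_-\}$ is contracting, with $t=2+T_++T_-$ and $\mu=\frac12$. Since $T_\pm[s]=(1\pm s)/2$, this pair is a $(3,3,1)$-amplifier.

Fix $k\ge3$ and $N=17\cdot2^k$. By induction, $j$ applications of Proposition 4.5 give an amplifier with parameters
$$\big(3(j+1)C^jN^{12},\ 3C^j,\ 2^{kj}\big).$$
For $j=k$, we obtain $\operatorname{pos}(T_+)=2^{O(k)}$ and $T_+[0]\le\frac12$. Since $T_-[s]\ge0$, we also have $T_+[s]\ge2^{k^2}s$.

Apply Proposition 4.6 to $T=2^{-k}T_+$. The resulting polytope has at most $2^{C_1k}$ facets, for an absolute constant $C_1$. We have $\ell(x_0)\ge1-2^{-k}$. At $s=2^{2k-k^2}$ we have $T[s]\ge2^k$, so $\ell(x_s)\le2^{-k}$. Taking $k=\lfloor(\log_2m)/C_1\rfloor$ proves the theorem. ∎

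The two weight vectors are at distance $\rho=\log\frac{1+s}{1-s}\le3s$. Hence $\operatorname{cond}(\mathcal X)\ge m^{\Omega(\log m)}$.

## 5 Consequences for Learning Dynamics

Suppose that a learner mixes finitely many linear deviations with $\kappa$-multiplicative-stable weights. By Definition 2.1, the learner is fixed point $O(\kappa\operatorname{cond}(\mathcal X))$-stable, which is the hypothesis of the template of Anagnostides et al. [2022a, Section 3]. Theorem 1.1 shows that the factor $\operatorname{cond}(\mathcal X)$ cannot be replaced by a polynomial in the number of facets, even for two deviations.

The same holds for the framework of Pollatos and Marchesi [2026]. Write the points of a polytope with $m$ facets in slack coordinates. Let $\mathcal Z$ be the set of nonnegative $m\times m$ matrices that map its affine hull into itself. Their Proposition 2 states that $\mathcal Z$ induces exactly the linear deviations, that it contains a positive matrix, and that each positive $A\in\mathcal Z$ has a unique fixed point $x_A$. Let $C_*(\mathcal X)$ be the least constant such that, for all positive $A,B\in\mathcal Z$,
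$$\|x_B-x_A\|^2\le C_*(\mathcal X)\,D(B,A),\qquad D(B,A)=\sum_{i,j}\Big(\frac{B_{ij}}{A_{ij}}-1-\log\frac{B_{ij}}{A_{ij}}\Big).$$
Consider a normalized multi-affine game with $n$ players, whose polytopes have at most $m$ facets and constants at most $C_*$, where $C_*\ge1$. Their Theorem 4 bounds the linear swap regret of their dynamics, run with exact fixed points, by $O(n^2m^2\sqrt{C_*}\log T)$.

**Corollary 5.1.** *Every polytope satisfies $C_*(\mathcal X)\le27\max\{1,\operatorname{cond}(\mathcal X)\}^2$. The polytopes of Theorem 1.1 satisfy $C_*(\mathcal X)\ge m^{\Omega(\log m)}$.*

Their perturbation toward a constant map can therefore be dropped on centrally symmetric polytopes and on polytopes with small shadows. On general polytopes, their analysis cannot give a polynomial bound without it.

## 6 Conclusions

A short list of inequalities does not make the fixed points of linear deviations stable. Small planar shadows do, and so does a short list together with central symmetry.

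The main remaining problem is to locate the worst case for $m$ facets between $m^{\Omega(\log m)}$ and $2^m$. A second problem concerns path polytopes. Their shadows can have $n^{\Omega(\log n)}$ vertices [Carstensen, 1983], and we do not know whether their condition number is polynomial.

## A Omitted Proofs

### A.1 Proofs from Section 2

*Proof of Lemma 2.2.* Let $x$ be a fixed point of $\phi_\lambda$. Add the constant map with value $x$ to both mixtures, with weight $\epsilon$, and multiply the other weights by $1-\epsilon$. This leaves $\rho$ unchanged, because $\alpha\le1\le\beta$.

The point $x$ is fixed by the first new mixture. So the fixed point $x'_\epsilon$ of the second satisfies $d(x,x'_\epsilon)\le L\rho$. Any limit point $x'$ of $x'_\epsilon$ as $\epsilon\to0$ is fixed by $\phi_{\lambda'}$. Since $d$ is a supremum of continuous functions, $d(x,x')\le L\rho$. ∎

### A.2 Proofs from Section 3

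*Proof of Theorem 3.1.* By Lemma 2.2, we may assume that $\phi=\phi_\lambda$ and $\phi'=\phi_{\lambda'}$ are strict contractions, with fixed points $x$ and $x'$. Fix affine functions $\ell,\ell'$ that are positive on $\mathcal X$. Put $\theta=\ell(x)/\ell'(x)$ and $\theta'=\ell(x')/\ell'(x')$. We must show that $\theta/\theta'\le(\beta/\alpha)^{\operatorname{sh}(\mathcal X)-1}$.

The function $\ell-\theta\ell'$ vanishes at $x$. Hence $f=\sum_{j\ge0}(\ell-\theta\ell')\circ\phi^j$ converges to an affine function. Defining $f'$ in the same way from $\theta'$ and $\phi'$, we have
$$f-f\circ\phi=\ell-\theta\ell',\qquad f'-f'\circ\phi'=\ell-\theta'\ell'.\tag{4}$$

Let $\pi=(f,f'):\mathcal X\to\mathbb R^2$. Choose $y_1,\dots,y_v\in\mathcal X$ whose images are the vertices of $\pi(\mathcal X)$, so that $v\le\operatorname{sh}(\mathcal X)$. Since $\psi_k(y_i)\in\mathcal X$, there are row-stochastic matrices $M_k$ with
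$$\pi(\psi_k(y_i))=\sum_jM_k[i,j]\,\pi(y_j).$$
Put $M=\sum_k\lambda[k]M_k$ and $M'=\sum_k\lambda'[k]M_k$. Then $\alpha M\le M'\le\beta M$ entrywise. In particular, the two chains have a common closed communicating class $S$.

For $i\in S$, let $w_i$ and $w'_i$ be the tree weights of Theorem 2.3(1) for the two chains restricted to $S$. Then
$$\alpha^{|S|-1}w_i\le w'_i\le\beta^{|S|-1}w_i.$$
The first equation of (4), evaluated at $y_i$, reads
$$f(y_i)-\sum_jM[i,j]f(y_j)=\ell(y_i)-\theta\ell'(y_i).$$
Multiply by $w_i$ and sum over $S$. The left side vanishes by stationarity. The second equation is treated in the same way, and we obtain
$$\theta=\frac{\sum_iw_i\ell(y_i)}{\sum_iw_i\ell'(y_i)},\qquad \theta'=\frac{\sum_iw'_i\ell(y_i)}{\sum_iw'_i\ell'(y_i)}.$$
Therefore $\theta/\theta'\le(\beta/\alpha)^{|S|-1}$, and $|S|\le\operatorname{sh}(\mathcal X)$. ∎

*Proof of Corollary 3.2.* We bound $\operatorname{sh}$ in each case.

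For planar polygons, the number of vertices is subadditive under Minkowski sums and under convex hulls of unions. In a sequence-form polytope, the shadow of the subtree at an information set is the convex hull of the shadows at its actions. The shadow at a sequence is a translate of the Minkowski sum of the shadows at its child information sets. A terminal sequence contributes one point. Hence $\operatorname{sh}\le M$.

Every edge of a shadow is parallel to the image of an edge of the polytope, and a polygon has at most two edges in each direction. The edges of a matroid base polytope are parallel to differences of unit vectors [Gelfand et al., 1987]. Hence $\operatorname{sh}\le n(n-1)$ for $n\ge2$.

Gusfield [1980] showed that a parametric shortest path problem on $n$ nodes has $n^{O(\log n)}$ breakpoints. This bounds the upper and lower boundaries of every shadow of a path polytope.

Finally, a polytope with $m$ facets has at most $2^m$ vertices, since each vertex is determined by the facets that contain it. ∎

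*Proof of Proposition 3.3.* On the simplex, let $\psi_\pm$ move one step right or left along a path of $v$ states, staying put at the ends. With weights $(\lambda_+,\lambda_-)$, the stationary probability of state $i$ is proportional to $(\lambda_+/\lambda_-)^i$. Taking $\ell,\ell'$ to be the two end coordinates gives $d\ge(v-1)\rho$. Theorem 3.1 gives the matching upper bound.

For the polygon, take the convex hull of the $v$-th roots of unity and put $\theta=2\pi/v$. Define $\gamma\in(0,1)$ by $\gamma/(1-\gamma)=1-\cos\theta$, and let
$$\psi_\pm(z)=(1-\gamma)e^{\pm i\theta}z+\gamma.$$
The unique fixed point of $\phi_s$ is $z_s=1/(2-is\cot(\theta/2))$. The functions $1\pm\operatorname{Im}z$ give $d(z_0,z_s)\ge\frac s2\cot(\theta/2)-O(s^2\cot^2(\theta/2))$, while $\rho=2s+O(s^2)$. Letting $s\downarrow0$ proves the bound. The same maps preserve the disc for every $v$. ∎

*Proof of Proposition 3.4.* We may assume that $\mathcal X=-\mathcal X$ is full-dimensional. Write $\mathcal X=\{x:h_i(x)\le1,\ i\in[m]\}$, where the linear functions $h_i$ form a set closed under negation. By Lemma 2.2, we may also assume that one of the $\psi_k$ is constant.

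If $g:\mathcal X\to[-1,1]$ is affine, then by symmetry its linear part is bounded by $1-|g(0)|$ on $\mathcal X$. By polarity, $g$ is a convex combination of $h_1,\dots,h_m$ and the constants $\pm1$. We may therefore write
$$h_i\circ\psi_k=\sum_jC_k[i,j]\,h_j+a_k[i]-b_k[i],$$
with nonnegative coefficients that sum to one. For the constant map, take $C_k=0$.

These coefficients define a chain on $[m]$ together with two absorbing states, entered with probabilities $a_k[i]$ and $b_k[i]$. In the mixed chains, every state of $[m]$ is transient. The functions $u_i=(1-h_i)/2$ satisfy
$$u_i\circ\psi_k=\sum_jC_k[i,j]\,u_j+b_k[i].$$
So at a fixed point, $u_i$ equals the probability of absorption at the second absorbing state, starting from $i$.

Each forest in Theorem 2.3(2) has $m$ edges. With $W,W'$ the total forest weights of the two mixtures, we get
$$\alpha^m\frac W{W'}\,u_i(x)\le u_i(x')\le\beta^m\frac W{W'}\,u_i(x).$$
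By Farkas' lemma, every positive affine function on $\mathcal X$ is a nonnegative combination of the $u_i$, so it satisfies the same inequalities. Hence $d(x,x')\le m\rho$. ∎

### A.3 Proofs from Section 4

When a finite set of series is specified, $f\ge h$ will mean that $f-h$ lies in its cone. We write $\partial$ for either of $\partial_\pm$.

*Proof of Lemma 4.2.* Let $\mathcal F_1,\mathcal F_2$ be contracting frames, with elements $t_1,t_2$ and a common rate $\mu$. Their union is contracting, with $t=t_1+t_2$.

By (2), $\{1,G_\eta\}$ is a frame. It is contracting with rate $1-\eta$ and $t=G_\eta+D$, for large $D$.

For products, let $f$ and $g$ lie in the cones of $\mathcal F_1$ and $\mathcal F_2$, or in their spans. Choose $h,\bar h\in\operatorname{cone}\mathcal F_2$ whose sum is a positive multiple of $t_2$. We can do so with $g=h$ in the first case and with $g=h-\bar h$ in the second. By (1),
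$$\mathcal F=\mathcal F_1h\ \cup\ \mathcal F_1\bar h\ \cup\ \mathcal F_2$$
is a frame. Its cone, or its span, contains $fg$. The element $t=t_1t_2+Dt_2$ is a strictly positive combination of $\mathcal F$, and
$$\partial t\le\mu t_1t_2+\mu\,(t_1(\varnothing)+D)\,t_2\le\mu\,\big(1+t_1(\varnothing)/D\big)\,t.$$
For large $D$, the last factor is less than one. ∎

*Proof of Lemma 4.3.* Let $\mathcal P$ be a contracting frame of size at most $b$ whose span contains $p$, with element $t$ and rate $\mu$. Fix $C$ with $Ct-p\in\operatorname{cone}\mathcal P$. Fix $\epsilon>0$ such that $\theta:=1-\epsilon t(\varnothing)>\mu$, and put $\omega=(1-\eta)\epsilon-\eta C$. For all sufficiently small $\eta$,
$$\theta\omega\ge\epsilon\mu.\tag{5}$$
This is our only requirement on $\eta$.

*The frame.* Fix $q^*>\max_iq_i$, and let $\bar y$ solve (3) with $q^*\mathbf 1-q$ in place of $q$. Let $H$ solve $H=G_\eta(1-rH)$. Since $P_\pm\mathbf 1=\mathbf 1$, uniqueness of solutions gives
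$$y_i+\bar y_i=q^*H\qquad\text{for every }i.\tag{6}$$
Let $\mathcal Y$ be the set of all $y_i$ and $\bar y_i$, and define
$$\mathcal F=\{1\}\ \cup\ \{(1-\epsilon t)z:z\in\mathcal Y\}\ \cup\ \{fz:f\in\mathcal P\cup\mathcal C,\ z\in\mathcal Y\}.$$
This set has the stated size, and its constant terms are $0$ or $1$. Each $z\in\mathcal Y$ lies in its cone, because $z=(1-\epsilon t)z+\epsilon tz$.

We check closure under $\partial$, using the order given by $\operatorname{cone}\mathcal F$. In (3), the terms involving $q$ and $c_\pm$ lie in this cone. So (2) gives
$$\partial z\ge(1-\eta)z-\eta pz\ge(1-\eta)z-\eta Ctz=(1-\eta)(1-\epsilon t)z+\omega tz\ge0.$$
For $f\in\mathcal P\cup\mathcal C$, equation (1) then gives $\partial(fz)=(\partial f)z+f(\varnothing)\partial z\ge0$. Finally, by (5),
$$\partial\big((1-\epsilon t)z\big)=\theta\,\partial z-\epsilon(\partial t)z\ge\theta(1-\eta)(1-\epsilon t)z+(\theta\omega-\epsilon\mu)\,tz\ge0.$$
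Thus $\mathcal F$ is a frame.

*The contracting frame.* By (6), $H\in\operatorname{cone}\mathcal F$. So (1) shows that $\mathcal F'=\mathcal F\cup\mathcal BH$ is a frame. We now use its order. Let $t_B$ and $\mu_B$ be the element and rate of $\mathcal B$, and put
$$t'=H+\delta\,t_BH+D,\qquad\delta,D>0.$$
To see that $t'$ is a strictly positive combination of $\mathcal F'$, it suffices to bound each element of $\mathcal F'$ by a multiple of $t'$. This is clear for $1$ and for the elements of $\mathcal BH$. For $z\in\mathcal Y$, we argue as follows.

- By (6), $(1-\epsilon t)z\le z\le q^*H$.
- For $f\in\mathcal P$, the element $fz$ is at most a multiple of $tz$, and $tz\le z/\epsilon$.
- For $f\in\mathcal C$, equation (6) gives $fz\le q^*fH$. This is at most a multiple of $t_BH$, since $f\in\operatorname{cone}\mathcal B$.

Since $r\in\operatorname{cone}\mathcal B$, we have $\partial H=(1-\eta)H+\eta-\eta rH\le(1-\eta)H+\eta$. Hence
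$$\partial t'\le\big(1+\delta t_B(\varnothing)\big)\big((1-\eta)H+\eta\big)+\mu_B\,\delta\,t_BH.$$
Choose $\delta$ so that $(1+\delta t_B(\varnothing))(1-\eta)<1$, and then choose $D$ large. The right side is then at most $\mu't'$ for some $\mu'<1$. ∎

*Proof of Proposition 4.5.* Set
$$u=N^{-4},\qquad K=N^{10},\qquad n=2N^{12}.$$
We write $f\preceq h$ if $\operatorname{pos}(h-f)=O(a)$, and $|f|\preceq h$ if $\pm f\preceq h$. We will apply Lemma 4.2 only a bounded number of times, so all implied constants are absolute.

The relation $\preceq$ is transitive. It is preserved by sums, and by multiplication on either side by a series that is $\succeq0$. Moreover,
$$|f_1|\preceq h_1\ \text{ and }\ |f_2|\preceq h_2\quad\Longrightarrow\quad|f_1f_2|\preceq h_1h_2,\tag{7}$$
because
$$2(h_1h_2\pm f_1f_2)=(h_1+f_1)(h_2\pm f_2)+(h_1-f_1)(h_2\mp f_2).$$

*Step 1: a coin with a small frame.* For each sign $\sigma$, apply Lemma 4.3 with one state, $\mathcal C=\emptyset$, $q=1$ and $p=r=uT_\sigma$. Use the same sufficiently slow waiting series $g=G_{\eta_1}$ for both signs. With $V_\sigma=u\,gT_\sigma$, we obtain series $c_\pm$ satisfying
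$$c_\sigma=g-V_\sigma c_\sigma.\tag{8}$$
They lie in the cone of a frame $\mathcal C$ of size $O(b)$, which is contained in a contracting frame of size $O(a)$. In particular, $0\preceq c_\sigma\preceq g$.

Define
$$p_\sigma=(1-V_\sigma+V_\sigma^2)\,g,\qquad r_\sigma=V_\sigma^3c_\sigma.$$
Iterating (8) gives $p_\sigma-c_\sigma=r_\sigma$. By Lemma 4.2, $\operatorname{spn}(p_\sigma)=O(b)$ and $r_\sigma\succeq0$.

*Step 2: counting outcomes.* Let $p=K(p_++p_-)$, and let $G=G_{\eta_2}$ be slow enough for Lemma 4.3 to apply to this $p$. Put $\xi=c_+-c_-$. For $j=0,1,2$, put
$$e_j=K(r_++r_-)+\frac{jK}{n}(c_++c_-),\qquad H_j=G(1-e_jH_j).$$
Note that $e_j=p-K(1-j/n)(c_++c_-)$ and $e_j\succeq0$. Applying Lemma 4.3 with one state and the series $K(1-j/n)c_\pm$ gives $H_j\succeq0$. For any series $h$, the solution of $y=G(h-e_jy)$ is $H_jh$.

We use an Ehrenfest urn as the counter. Its state $z\in\{-n,-n+2,\dots,n\}$ is the sum of $n$ signs. The matrix $P_\sigma$ picks one of the signs uniformly and resets it to $\sigma$. The chosen sign has mean $z/n$, so as an operator on functions of $z$,
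$$P_\sigma z=\Big(1-\frac1n\Big)z+\sigma,\qquad P_\sigma z^2=\Big(1-\frac2n\Big)z^2+2\sigma\Big(1-\frac1n\Big)z+2.$$

Apply Lemma 4.3 to this chain, with the series $Kc_\pm$, the remainder $r=K(r_++r_-)$, and
$$q(z)=\big(1\pm z/\sqrt K\big)^2.$$
Let $Y_\pm$ be the entry of the solution at $z=0$. The lemma gives
$$\operatorname{pos}(Y_\pm)=O(a+nb).\tag{9}$$

To compute $Y_\pm$, substitute $y(z)=y_0+y_1z+y_2z^2$ into (3) and compare coefficients. The system is satisfied by
$$
\begin{aligned}
y_2&=H_2/K,\\
y_1&=H_1\big(\pm2/\sqrt K+2K(1-\tfrac1n)\,\xi y_2\big),\\
y_0&=H_0\big(1+K\xi y_1+2K(c_++c_-)y_2\big).
\end{aligned}
$$
By uniqueness,
$$Y_\pm=H_0+2H_0(c_++c_-)H_2\pm2\sqrt K\,H_0\xi H_1+2K(1-\tfrac1n)\,H_0\xi H_1\xi H_2.\tag{10}$$

*Step 3: a polynomial upper bound.* Define
$$V=V_++V_-,\qquad W=Vg,\qquad \xi_0=(V_--V_+)g,\qquad e=KV^3g+\frac{4K}{n}g,\qquad J=GeG.$$
We have $0\preceq e_j\preceq e$ and $G-H_j=Ge_jH_j$. Therefore
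$$0\preceq H_j\preceq G,\qquad 0\preceq G-H_j\preceq J.$$
By (8), $\xi=V_-c_--V_+c_+$ and $\xi-\xi_0=V_+^2c_+-V_-^2c_-$. Therefore
$$|\xi|\preceq W,\qquad|\xi_0|\preceq W,\qquad|\xi-\xi_0|\preceq VW.$$
Replacing the factors one at a time, from left to right, and using (7), we get
$$
\begin{aligned}
|H_0\xi H_1-G\xi_0G|&\preceq E_1:=JWG+GVWG+GWJ,\\
|H_0\xi H_1\xi H_2-G\xi_0G\xi_0G|&\preceq E_2:=E_1WG+GWGVWG+GWGWJ.
\end{aligned}
$$
Now set
$$T'_\pm=G+4GgG\pm2\sqrt K\,G\xi_0G+2K(1-\tfrac1n)\,G\xi_0G\xi_0G+2\sqrt K\,E_1+2KE_2.$$
Comparing with (10) term by term gives $Y_\pm\preceq T'_\pm$. Together with (9), this shows that $\operatorname{pos}(T'_\pm)=O(a+N^{12}b)$.

Each $T'_\pm$ is a noncommutative polynomial of bounded degree in the four series $g,G,T_+,T_-$. By Lemma 4.2, $\operatorname{spn}(T'_\pm)=O(b)$.

*Step 4: values.* We have $g[s]=G[s]=1$ and $\xi_0[s]=-uLs$. Since $T_+[0]=T_-[0]\le\frac12$, we also have $0\le V[0]=W[0]\le u$. Hence
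$$J[0]\le Ku^3+4K/n=3N^{-2},$$
and so
$$E_1[0]\le6uN^{-2}+u^2\le7uN^{-2},\qquad E_2[0]\le10u^2N^{-2}+u^3\le11u^2N^{-2}.$$
Using $u\sqrt K=N\ge2$ and $\xi_0[0]=0$, we obtain
$$T'_\pm[0]\le1+4+\frac{14}{N}+22\le34,\qquad T'_-[s]-T'_+[s]=-4\sqrt K\,\xi_0[s]=4NLs.$$
The pair $(T'_-/68,\ T'_+/68)$ is the required amplifier. ∎

*Proof of Proposition 4.6.* Apply Lemma 4.3 with one state, $\mathcal C=\emptyset$, $q=1$ and $p=r=T$. This gives $G=G_\eta$ and a series $R=G(1-TR)$ with $\operatorname{pos}(R)=O(a)$. Its value is $R[s]=1/(1+T[s])$. We also have $G-R=GTR$. By Lemma 4.2, there is a contracting frame $\mathcal F$ of size $O(a)$ whose cone contains $1$, $G$, $R$ and $G-R$. Let $t$ and $\mu$ be its element and rate.

Let $\mathcal X$ be the set of linear functionals $x$ on $\operatorname{span}\mathcal F$ such that
$$x(f)\ge0\ \ (f\in\mathcal F),\qquad x(t)\le\frac{t(\varnothing)}{1-\mu},\qquad x(1)=x(G)=1.$$
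This set is bounded, because $t$ is a strictly positive combination of $\mathcal F$. It contains each functional $x_s:f\mapsto f[s]$, because $t(w)\le\mu^{|w|}t(\varnothing)$. So it is a polytope with at most $|\mathcal F|+1$ facets. The affine function $\ell(x)=x(R)$ takes values in $[0,1]$, since $R$ and $G-R$ lie in $\operatorname{cone}\mathcal F$.

Define
$$\psi_\sigma(x)(f)=f(\varnothing)+x(\partial_\sigma f).$$
This map is affine in $x$. It preserves the inequalities $x(f)\ge0$ because $\mathcal F$ is a frame. It preserves the bound on $x(t)$ because $t(\varnothing)+x(\partial_\sigma t)\le t(\varnothing)+\mu x(t)$. It preserves the two equations because $\partial_\sigma1=0$ and $\partial_\sigma G=(1-\eta)G+\eta$. Hence $\psi_\pm$ are linear deviations on $\mathcal X$.

Finally, fix $x\in\mathcal X$ and $f\in\mathcal F$, with $f\le Ct$. Unrolling the definition shows that $\phi_s^j(x)(f)$ is the sum of two terms. The first is the part of $f[s]$ coming from words of length less than $j$. The second is an average of numbers $x(\partial_{\sigma_j}\cdots\partial_{\sigma_1}f)$, each of which lies in $[0,C\mu^jx(t)]$. Thus $\phi_s^j(x)\to x_s$ for every $x$, and $x_s$ is the unique fixed point of $\phi_s$. It satisfies $\ell(x_s)=R[s]$. ∎

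### A.4 Proofs from Section 5

*Proof of Corollary 5.1.* Let $A\ne B$ be positive matrices in $\mathcal Z$, and put $\kappa=\max_{i,j}|B_{ij}/A_{ij}-1|$. If $\kappa\ge\frac12$, then $D(B,A)\ge\frac1{11}$, while $\|x_B-x_A\|\le1$.

If $\kappa<\frac12$, then $D(B,A)\ge\kappa^2/3$. The two matrices $A\pm(B-A)/\kappa$ belong to $\mathcal Z$. The matrices $A$ and $B$ are their mixtures with weights $(\frac12,\frac12)$ and $(\frac{1+\kappa}2,\frac{1-\kappa}2)$. These weights satisfy $\rho\le3\kappa$, so
$$\|x_B-x_A\|^2\le9\kappa^2\operatorname{cond}(\mathcal X)^2\le27\operatorname{cond}(\mathcal X)^2D(B,A).$$

For the lower bound, take $\psi_\pm$ and $s$ from Theorem 1.1. Let $A_\pm\in\mathcal Z$ induce $\psi_\pm$, and let $A^\circ\in\mathcal Z$ be positive. Put
$$A^\epsilon_s=(1-\epsilon)\Big(\tfrac{1+s}2A_++\tfrac{1-s}2A_-\Big)+\epsilon A^\circ.$$
The entrywise ratios of $A^\epsilon_s$ to $A^\epsilon_0$ lie in $[1-s,1+s]$, so $D(A^\epsilon_s,A^\epsilon_0)\le m^2s^2$. As $\epsilon\to0$, the fixed points of these two matrices converge to $x_s$ and $x_0$, by compactness and uniqueness. Since $\|x_s-x_0\|\ge\frac12$ for large $m$,
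$$C_*(\mathcal X)\ge\frac1{4m^2s^2}=m^{\Omega(\log m)}.\qquad∎$$
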